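# One Nat per Record: Limit Policies of Record-Gated Independent Learners in Finite-Horizon Cooperative Games With Bounded Continuous Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The CMARL-CD algorithm of Cui and Zhang reinforces an action only when the return matches or beats the best one seen so far. Its published analysis is local and covers deterministic repeated games. We determine its long-run behavior, without clipping or resets, in finite-horizon cooperative stochastic games. We assume that rewards are bounded and atomless, and that paths with equal best-case returns have equal return distributions.

Let $\beta$ be the log-odds added by one reinforcement. With a common reward, the joint policy converges almost surely. Its possible limits are exactly the policies whose best-case return cannot be improved, at any state they keep visiting, by a coalition of at most $\lfloor 1/\beta\rfloor$ agents. Hence $n$ agents almost surely reach a best-case optimal policy in all such games if and only if $n\beta\le1$, whatever the horizon. That policy maximizes the expected return when transitions are deterministic, episodes have equal length and the noise is additive and identically distributed. In general it need not.

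The threshold reflects a law for arbitrary samplers that are updated only at strict records. If an update changes log-odds by at most $\theta$, every attainable score is reached almost surely when $\theta\le1$, and in finite expected time when $\theta\le1/e$. Both constants are sharp.

**INDEX TERMS** Multi-agent reinforcement learning, independent learner, stochastic game, record process, global convergence.

## I. INTRODUCTION

In reinforcement learning, an agent improves its behavior from the rewards it receives. In cooperative multi-agent reinforcement learning (MARL), several agents share one objective. An independent learner keeps statistics on its own actions only, so it cannot tell whether a poor reward was caused by itself or by a teammate. A standard response is optimism: judge an action by the best outcomes it has produced [2], [3].

Optimism faces two difficulties. First, exploration may die out before a profitable joint deviation has been tried. Second, an optimistic learner may mistake luck for coordination, so noise is usually regarded as harmful [3].

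Cui and Zhang [1] proposed cooperative MARL based on the coordination degree (CMARL-CD). They proved that the optimal joint actions of a repeated game are locally stable for a limiting differential equation, provided that these joint actions share no component. They left the dynamics in stochastic games open.

We analyze the stochastic algorithm itself, at a constant learning rate $\delta$ and temperature $T$. Put $\beta=2\delta/T$. With deterministic rewards, every joint action of a repeated game is a possible limit, however small $\beta$ is. Bounded continuous noise changes this. The number of records in $t$ visits is then about $\log t$, so a joint deviation by $d$ agents has probability about $t^{-\beta d}$. The record gate thus produces its own annealing schedule. Our results are as follows.

1. **Exact limit policies (Theorem 3, the main result).** Consider a finite-horizon game with a bounded atomless common reward, in which paths with equal best-case returns have equal return laws. The possible limits are exactly the $k$-optimal policies, where $k=\lfloor1/\beta\rfloor$ and policies are compared by best-case return. Global optimality in this sense is guaranteed exactly when $n\beta\le1$. That guarantee also holds when the agents receive private noise.
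2. **One nat per record (Theorems 1 and 2).** For any sampler updated only at strict records, the misleading records are dominated by a Poisson branching process. This gives sharp step-size thresholds $1$ and $1/e$ for finding a target almost surely and in finite expected time.
3. **An optimal exponent (Theorem 4).** At $n\beta=1$, deviation probabilities decay as $t^{-1/n+o(1)}$. No independently randomizing method that always converges to the optimum in the corresponding repeated games has a larger exponent.

Section II discusses earlier work, and Section III introduces the model. Section IV formulates the algorithm and analyzes it in repeated and stochastic games. Section V studies consequences and the role of the assumptions. Section VI concludes.

## II. RELATED WORK

We group earlier methods by where their exploration comes from: it is either imposed from outside or generated by the learning rule.

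In the first group, distributed Q-learning [2] is optimal in deterministic games provided that every joint action keeps being tried. Safe experimentation [6] and the method of Yongacoglu, Arslan and Yüksel [7] use explicit experimentation. The latter attains team optimality in expected cost, which record gating does not do in general. Simulated annealing [8], ant colony optimization [9] and the cross-entropy method [10] obtain almost sure guarantees from schedules that depend on time. The 1-ANT algorithm [11] has the same gate as CMARL-CD, but keeps its probabilities away from zero.

The second group includes FMRQ [4], LA-OCA [5] and CMARL-CD [1], whose analyses concern local stability of mean dynamics. Lamberton, Pagès and Tarrès [12] showed that linear reward-inaction with a constant step can fail, and found decreasing steps for which it cannot. Mei et al. [13] proved that the single-agent gradient bandit converges globally at every constant step. Like them, we study the set of actions that are played infinitely often.

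The notion of $k$-optimality comes from distributed constraint optimization [14]. Ferguson et al. [15] reach the corresponding $k$-strong Nash equilibria through coalitions that communicate. Our tools also have precedents. Record counts go back to Rényi [16] and appear in pure adaptive search [17]. The link between Poisson arrivals and branching is classical [18], as is lock-in under strong reinforcement [19]. Our trap probabilities are infinite products of the kind used in [12]. A conflict between exploration and last-iterate speed is known for zero-sum games [20].

This paper differs from those works in two ways. First, the learning rate is constant and there is no schedule, forced exploration or communication. Second, we identify the whole set of possible limits at every learning rate. To our knowledge, this classification and the two thresholds are new.

## III. PRELIMINARIES OF STOCHASTIC GAMES AND REPEATED GAMES

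### A. STOCHASTIC GAMES

There are $n$ agents, a finite state set $S$ and a terminal state $\dagger$. At $s\in S$, agent $i$ has a finite action set $A_i(s)$. The joint action $a\in A(s)=\prod_iA_i(s)$ determines the law of the next state. The states that have positive probability are the *successors* of $(s,a)$. Episodes start independently from a fixed distribution with support $S_0$. No state can be visited twice in an episode. This holds for a finite horizon once the time step is included in the state.

A transition $(s,a,s')$ produces readings $r^1,\dots,r^n$ of the global reward, one per agent. The law of this vector depends only on the transition, and different draws are independent given the transitions. The coordinates of one vector may be dependent in any way. The reward is *common* if they are equal, as in [1]. The *return* from a state is the sum of the subsequent readings, discounted by $\gamma\in(0,1]$.

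**(A1)** For each transition, the readings are bounded, have atomless laws, and have the same essential supremum $\bar r(s,a,s')$.

A *path* from $s$ is a feasible sequence of transitions from $s$ to $\dagger$. Its *ceiling*, or best-case return, is the discounted sum of $\bar r$ along it. Under (A1), each agent's return along a path is atomless, has the ceiling as its essential supremum, and is almost surely below it.

**(A2)** Paths from the same state with equal ceilings give the same law to the vector of returns.

Condition (A2) holds in two main cases.

- *Generic case.* No two paths from a state have the same ceiling. This is true for Lebesgue-almost every $\bar r$, and the noise may vary between transitions.
- *Additive case.* All paths from a state have the same length, and the readings are a deterministic reward plus a noise vector with one fixed law. Arbitrary ties are allowed.

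A policy $\pi$ assigns a joint action to every state. Put $V^\pi(\dagger)=0$ and

$$Q^\pi(s,a)=\max_{s'}\,[\bar r(s,a,s')+\gamma V^\pi(s')],\qquad V^\pi(s)=Q^\pi(s,\pi(s)),\tag{1}$$

where $s'$ ranges over the successors of $(s,a)$. Let $d(a,b)$ be the number of agents whose components differ in $a$ and $b$.

**Definition 1:** Let $S_k(\pi)$ be the smallest set that contains $S_0$ and, together with a state $s$, contains every nonterminal successor of $(s,b)$ whenever $d(b,\pi(s))\le k$. The policy $\pi$ is *$k$-optimal* if $Q^\pi(s,b)\le V^\pi(s)$ for all such $s$ and $b$.

For $k\ge n$, backward induction shows that $\pi$ is $k$-optimal exactly when it maximizes the ceiling from every reachable state.

### B. REPEATED GAMES

A repeated game has one state, and each episode consists of one transition. A joint action is $k$-optimal if no change by at most $k$ agents raises its ceiling. In the additive case, these are the $k$-strong Nash equilibria of the payoff matrix.

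### C. RECORDS

We use three standard facts [21].

- *Conditional Borel–Cantelli lemma.* Adapted events occur infinitely often exactly when their conditional probabilities have an infinite sum, up to a null set.
- *Lévy's zero-one law.* The conditional probability of an event given the history converges to its indicator.
- *Hewitt–Savage law.* An event of an i.i.d. sequence that is invariant under finite permutations has probability $0$ or $1$.

**Lemma 1:** Take an i.i.d. sequence of vectors in $\mathbb R^n$ with atomless coordinates. Let $\rho_i(t)$ be the number of records of coordinate $i$ among the first $t$ terms. Almost surely, $\rho_i(t)/\log t\to1$ for every $i$, and for every nonempty set $B$ of coordinates,

$$\sum_{t\ge1}\exp\Big(-\frac1{|B|}\sum_{i\in B}\rho_i(t)\Big)=\infty.\tag{2}$$

*Proof:* Let $I_i(t)$ indicate a record of coordinate $i$ at time $t$. For fixed $i$, these indicators are independent with means $1/t$ [16]. The first claim follows from Kolmogorov's strong law.

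Put $H_t=\sum_{l\le t}1/l$ and $Y_t=|B|^{-1}\sum_{i\in B}(\rho_i(t)-H_t)$. For $l<l'$, the variable $I_j(l')$ is unchanged by permutations of the first $l$ terms, so it is uncorrelated with $I_i(l)$. Also $\operatorname{Cov}(I_i(l),I_j(l))\ge-1/l^2$. Hence $\mathbb EY_t^2\ge H_t/n-2$. Minkowski's inequality gives $\mathbb EY_t^4\le3H_t^2+H_t$.

For a centered variable $Y$, Hölder's inequality gives

$$\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|=2\,\mathbb EY^-\le2\big(\mathbb EY^2\,\mathbb P(Y<0)\big)^{1/2}.$$

Thus $\liminf_t\mathbb P(Y_t<0)>0$, and $Y_t<0$ infinitely often with positive probability. On that event, the $t$-th term of (2) is at least $1/(et)$ infinitely often. The terms are nonincreasing, so the series diverges. A finite permutation changes each $\rho_i$ by a bounded amount, so the Hewitt–Savage law makes divergence almost sure. ■

## IV. RECORD-GATED COOPERATIVE MULTI-AGENT REINFORCEMENT LEARNING

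### A. FORMULATION OF THE ALGORITHM

**Algorithm 1** Record-Gated Independent Learning (Agent $i$)

```
1: For every state s, choose a fully mixed strategy p_i(.|s)
   and set the record M_i(s) to minus infinity.
2: For each episode
3:   At each visited state s, draw an action from p_i(.|s),
     independently of the other agents.
4:   After the episode, for each visited state s,
     with own action x and own return R
5:     If R >= M_i(s), set M_i(s) = R and reinforce x at s.
```

Reinforcing $x$ with *strength* $\beta>0$ means replacing $p$ by a strategy $p'$, determined by $p$ and $x$, such that

$$p'(y)\ge e^{-\beta}p(y),\qquad\frac{p'(y)}{p'(x)}\le e^{-\beta}\frac{p(y)}{p(x)}\qquad\text{for all }y\ne x.\tag{3}$$

The second inequality implies $p'(x)\ge p(x)$.

CMARL-CD adds $\delta$ to the coordination degree of $x$, subtracts $\delta$ from the others, and applies a softmax at temperature $T$. This multiplies the weight of $x$ by $e^{2\delta/T}$ relative to the others, so (3) holds with $\beta=2\delta/T$. Throughout, CMARL-CD means this rule run forever, without the stopping test, clipping and resets used in [1].

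Linear reward-inaction with step $\lambda$ also satisfies (3), with $\beta=-\log(1-\lambda)$. Under (A1), ties in line 5 have probability zero.

### B. ANALYSIS IN REPEATED GAMES

The first result needs neither a product policy nor any assumption on the rewards.

A *record-gated sampler* draws outcomes from a measurable space on which a real score $f$ is defined. After $j$ strict records it draws independently from a law $\mu_j$, which may depend on the entire history up to the $j$-th record. It has *step* $\theta$ if consecutive laws are equivalent and $\log(d\mu_{j+1}/d\mu_j)$ takes values in an interval of length $\theta$. One update then changes any probability, and any ratio of two probabilities, by a factor of at most $e^\theta$.

In a repeated game with an atomless common reward, CMARL-CD is such a sampler with $\theta=n\beta$. Softmax networks in a partially observable task of horizon $H$ are another example, if they are updated only at strict records of the common episode return. If an update moves each logit by at most $\lambda$, one may take $\theta=4nH\lambda$.

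**Theorem 1:** Consider a record-gated sampler with step $\theta>0$ and a level $z$ with $g=\mu_0(f\ge z)>0$. Let $\tau$ be the first trial with score at least $z$, and let $\kappa$ be the number of records before it.

(i) The variable $\kappa$ is stochastically at most the total population of a Galton–Watson process with $\mathrm{Poisson}(\log(1/g))$ founders and $\mathrm{Poisson}(\theta)$ offspring. In particular, $\tau<\infty$ almost surely if $\theta\le1$.

(ii) If $\theta\le1/e$, then $\mathbb E\tau\le g^{-y}$, where $y\in(1,e]$ is the smallest root of $y=e^{\theta y}$.

(iii) Fix $\theta<1$ and $\eta>0$. As $g\to0$, uniformly over samplers,

$$\mathbb P\big(g^{-(1-\theta)+\eta}\le\tau\le g^{-1/(1-\theta)-\eta}\big)\to1.$$

*Proof:* (i) Let $M_j$ be the $j$-th record, with $M_0=-\infty$. Put

$$L=\log(1/g),\qquad g_j=\mu_j(f\ge z),\qquad h_j=\mu_j(f>M_j).$$

On $\{\kappa\ge j\}$ we have $h_j\ge g_j\ge ge^{-\theta j}$, so another record arrives. Whenever $h_j>0$, take an independent uniform variable $\xi_{j+1}$ and define $U_{j+1}$ by

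$$U_{j+1}h_j=\mu_j(f>M_{j+1})+\xi_{j+1}\,\mu_j(f=M_{j+1}).$$

The next record is drawn from $\mu_j(\,\cdot\mid f>M_j)$. Hence $U_{j+1}$ is uniform on $[0,1]$ and independent of the past. If records stop, continue the sequence with independent uniform variables. Then $\Gamma_j=-\sum_{l\le j}\log U_l$ are the points of a unit Poisson process.

On $\{\kappa\ge j\}$, the next record misses the level $z$ exactly when $U_{j+1}h_j>g_j$, up to a null set. In that case the step bound gives

$$\frac{h_{j+1}}{g_{j+1}}\le e^\theta\,\frac{\mu_j(f>M_{j+1})}{g_j}\le e^\theta U_{j+1}\frac{h_j}{g_j}.$$

Since $h_0/g_0=e^L$, the event $\kappa\ge j+1$ forces $\Gamma_{j+1}<L+\theta j$. Therefore

$$\kappa\le Z:=\min\{j\ge0:\Gamma_{j+1}\ge L+\theta j\}.\tag{4}$$

Regard the Poisson points in $[0,L)$ as founders. Regard those in $[L+\theta(j-1),L+\theta j)$ as the children of the $j$-th point. Then $Z$ is the total population of the stated process, which is finite almost surely when $\theta\le1$.

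(ii) On $\{\kappa\ge j\}$, the wait for the next record has conditional mean $1/h_j$. That record reaches $z$ with conditional probability $g_j/h_j$. Hence

$$\mathbb E\tau=\sum_j\mathbb E\frac{\mathbf 1\{\kappa\ge j\}}{h_j}=\sum_j\mathbb E\frac{\mathbf 1\{\kappa=j\}}{g_j}\le g^{-1}\,\mathbb Ee^{\theta Z}.\tag{5}$$

Let $y_m$ be the expectation of $e^{\theta Z_m}$, where $Z_m$ counts the first $m$ generations of one founder's family. Then $y_0=1$ and $y_{m+1}=e^\theta e^{\theta(y_m-1)}=e^{\theta y_m}$, so $y_m\uparrow y$. Thus $\mathbb Ee^{\theta Z}=e^{L(y-1)}$, and (ii) follows.

(iii) For all integers $J$ and $t$,

$$\mathbb P(\tau>t)\le\mathbb P(Z>J)+\exp(-tge^{-\theta J}).$$

Take $J=\lceil(1+\eta')L/(1-\theta)\rceil$ with $\eta'>0$ small in terms of $\eta$ and $\theta$. By (4) and the law of large numbers, $\mathbb P(Z>J)\to0$. This gives the upper bound.

For the lower bound, take $J=\lfloor L\rfloor$. While at most $J$ records have been set, a trial reaches $z$ with probability at most $ge^{\theta J}\le g^{1-\theta}$. Also $h_{j+1}\le e^\theta U_{j+1}h_j$, so $h_J\le e^{\theta J-\Gamma_J}$ if the $J$-th record exists. This bound is at most $g^{1-\theta-\eta/2}$ with probability tending to one. With probability tending to one, the first $g^{-(1-\theta)+\eta}$ trials therefore contain neither a hit made with at most $J$ records nor a $(J+1)$-th record. ■

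Part (iii) shows the price of safety: a step $\theta<1$ gains at most the power $g^{-\theta}$ over blind search. The next theorem shows that CMARL-CD attains both thresholds.

**Theorem 2:** Let each agent have actions $0$ and $1$ and run CMARL-CD from the uniform strategy. Let the common reward be uniform on $[1,2]$ at $\mathbf 0=(0,\dots,0)$, on $[3,4]$ at $\mathbf 1=(1,\dots,1)$, and on $[-1,0]$ otherwise. Let $\tau$ be the first play of $\mathbf 1$. Then $\tau<\infty$ almost surely if and only if $n\beta\le1$, and $\mathbb E\tau<\infty$ if and only if $n\beta\le1/e$.

*Proof:* Put $\theta=n\beta$. Sufficiency is Theorem 1 with $z=3$.

The first play is $\mathbf 0$ with probability $2^{-n}$. After that, only $\mathbf 0$ and $\mathbf 1$ can set records. Suppose $\mathbf 0$ has set the first $j$ records, and write the last one as $2-e^{-\Gamma_j}$. Then $g_j\le e^{-\theta j}$, and $\mathbf 0$ is $e^{\theta j}$ times as likely as $\mathbf 1$. The next record is again set by $\mathbf 0$ with probability $(1+e^{\Gamma_j-\theta j})^{-1}$. Given this, $\Gamma_{j+1}-\Gamma_j$ is a unit exponential variable. So $\mathbf 0$ sets the first $j$ records with probability

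$$2^{-n}\,\mathbb E\Pi_j,\qquad\Pi_j=\prod_{1\le l<j}(1+e^{\Gamma_l-\theta l})^{-1},\tag{6}$$

where the $\Gamma_l$ now denote the points of a unit Poisson process. If $\theta>1$, the strong law gives $\Pi_\infty>0$ almost surely, so $\mathbb P(\tau=\infty)>0$.

Now let $1/e<\theta\le1$ and choose $m\in(1/e,\theta)$. Change the measure so that the increments of $\Gamma$ are exponential with mean $m$. Under the new measure, $\Gamma_j/j\to m$ and $\Pi_\infty>0$ almost surely. On the first $j$ increments, the original measure has density $m^je^{(1/m-1)\Gamma_j}$. Hence

$$\mathbb E\Pi_j\ge\exp\big(j(\log m+1-m)-o(j)\big).$$

The equalities in (5) give $\mathbb E\tau\ge2^{-n}e^{\theta j}\,\mathbb E\Pi_j$. This tends to infinity because $(\theta-m)+(1+\log m)>0$. ■

### C. ANALYSIS IN STOCHASTIC GAMES

In a stochastic game, the return from a state changes as later states learn. Some states are also reached only through increasingly rare deviations. Nevertheless, the threshold does not depend on the horizon.

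**Theorem 3:** Assume (A1) and (A2). Let every agent run Algorithm 1 with strength $\beta$, and put $k=\lfloor1/\beta\rfloor$. Suppose that the reward is common or that $n\beta\le1$. Then, almost surely, there is a $k$-optimal policy $\pi$ with the following properties.

(i) The states visited infinitely often are exactly those of $S_k(\pi)$. At each of them, the joint strategy converges to $\pi(s)$.

(ii) At the $t$-th visit to $s\in S_k(\pi)$, the joint action $b$ has probability $t^{-\beta d(b,\pi(s))+o(1)}$. It is played infinitely often if and only if $d(b,\pi(s))\le k$.

Conversely, if the reward is common, every $k$-optimal policy has properties (i) and (ii) with positive probability.

*Proof:* Call a visit to $s$ a *$v$-visit* if the path followed from $s$ has ceiling $v$. Strategies are fixed during an episode, so we may draw the path first and the rewards afterwards. By (A2), the return vectors at successive $v$-visits are then the initial terms of an i.i.d. sequence. There are finitely many pairs $(s,v)$, so Lemma 1 holds for all these sequences at once.

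Call a state *recurrent* if it is visited infinitely often. If a pair $(s,a)$ is played infinitely often, all its nonterminal successors are recurrent.

We use backward induction on the states. For each recurrent $s$, we construct $\pi(s)$, prove convergence to it, prove (ii), and prove the following.

**(H)** $Q^\pi(s,b)\le V^\pi(s)$ whenever $d(b,\pi(s))\le k$, and every return ever observed from $s$ is below $V^\pi(s)$.

Fix a recurrent state $s$, and assume these statements at all later recurrent states. Write $p_t(b)$ for the probability of $b$ at the $t$-th visit to $s$. Write $N_i(t)$ for the number of records of agent $i$ in the first $t$ visits. Implied constants in Steps 1, 2 and 4 may be random.

*Step 1: An upper bound on the number of records.* Let $D$ be the set of joint actions played infinitely often at $s$. For $a\in D$, the value $Q^\pi(s,a)$ involves $\pi$ only at later recurrent states, so it is already defined. Put

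$$v=\max_{a\in D}Q^\pi(s,a),\qquad D^*=\{a\in D:Q^\pi(s,a)=v\}.$$

Eventually, only state–action pairs that are played infinitely often occur. By (ii) and (H) at later states, every path followed from $s$ then has ceiling at most $v$. Equality requires its first action to lie in $D^*$.

Let $q(a)$ be the probability, under the current strategies, of a $v$-visit given that $a$ is played at $s$. The strategies at later recurrent states converge to $\pi$. So for $a\in D^*$, the probability $q(a)$ is eventually bounded away from zero. There are therefore infinitely many $v$-visits, and each agent's record eventually exceeds every ceiling smaller than $v$. From then on, records are set only at $v$-visits with an action in $D^*$.

Let $m_t$ be the number of $v$-visits among the first $t$ visits. Let $\rho_i$ count the records of their i.i.d. return sequence. A record set at a $v$-visit is also a record of that sequence, so

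$$N_i(t)\le\rho_i(m_t)+O(1)\le\rho_i(t)+O(1).\tag{7}$$

*Step 2: No lucky return blocks the gate.* We claim that every return from $s$ is below $v$. Suppose that some record reaches $v$. We first show that $D=A(s)$.

If the reward is common, Step 1 shows that only finitely many updates occur at $s$. The joint strategy is then eventually constant and fully mixed, so $D=A(s)$. If $n\beta\le1$, then (3) and (7) give, for every $b$ and some $c>0$,

$$p_{t+1}(b)\ge c\exp\Big(-\frac1n\sum_i\rho_i(t)\Big).$$

The sum of these terms diverges by (2), so again $D=A(s)$.

All nonterminal successors of $s$ are therefore recurrent. By (H) at those states, a return obtained through $(s,a,s')$ is below $\bar r(s,a,s')+\gamma V^\pi(s')\le v$. This contradiction proves the claim.

All but finitely many visits that are not $v$-visits have a ceiling below $v$. By the claim, the returns of all such visits are bounded away from $v$. The running maximum over $v$-visits tends to $v$ and eventually exceeds them all. Hence

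$$N_i(t)=\rho_i(m_t)+O(1)\to\infty.\tag{8}$$

*Step 3: Lock-in.* We show that there is $a\in D^*$ such that every agent $i$ eventually reinforces only $a_i$ at $s$.

To avoid conditioning on the future, treat $v$, $D^*$ and a number $c>0$ as deterministic in this step. Call an episode *irregular* in either of two cases:

- it starts with $q(a)<c$ for some $a\in D^*$;
- a record at $s$ is set other than at a $v$-visit with an action in $D^*$.

We prove that, almost surely, either lock-in occurs or infinitely many episodes are irregular. This suffices. The triple $(v,D^*,c)$ can be taken from a countable set, and by Step 1 the true $v$ and $D^*$, with a small rational $c$, give only finitely many irregular episodes.

Start at any episode, and let $a$ maximize the current joint strategy $p$ over $D^*$. Call a regular episode *bad* if some agent $i$ reinforces an action other than $a_i$ at $s$. Let $l_i$ count the reinforcements of agent $i$ at $s$ since the start. Until the first irregular or bad episode, (3) gives

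$$\frac{p(b)}{p(a)}\le\prod_{i:\,b_i\ne a_i}e^{-\beta l_i}\qquad(b\in D^*).$$

Condition on the next episode being regular, and on exactly the agents in a nonempty set $B$ setting a record at $s$. By (A2), its joint action is $b\in D^*$ with probability proportional to $p(b)q(b)$. With $C=|D^*|/c$, the episode is not bad with probability at least

$$\Big(1+C\sum_{i\in B}e^{-\beta l_i}\Big)^{-1}\ge\prod_{i\in B}(1+Ce^{-\beta l_i})^{-1}.\tag{9}$$

Define

$$\Phi=\prod_i\prod_{l\ge l_i}(1+Ce^{-\beta l})^{-1}$$

until the first irregular or bad episode. Then freeze $\Phi$ at $1$ if that episode is irregular, and at $0$ if it is bad. By (9), $\Phi$ is a submartingale in $[0,1]$. Its initial value $\Phi_0>0$ does not depend on the starting time.

Thus, given any history, lock-in or a later irregular episode occurs with probability at least $\Phi_0$. By Lévy's zero-one law, for each $t_0$ there is almost surely either lock-in or an irregular episode after $t_0$. This proves the dichotomy.

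*Step 4: Which deviations persist.* Set $\pi(s)=a$, so that $V^\pi(s)=v$. By (3), (8) and Step 3, the joint strategy converges to $a$, and

$$p_{t+1}(b)\asymp\exp\Big(-\beta\sum_{i:\,b_i\ne a_i}N_i(t)\Big).\tag{10}$$

The conditional probability of a $v$-visit is eventually bounded away from zero. The martingale strong law gives $\liminf m_t/t>0$. By (8) and Lemma 1, $N_i(t)\sim\log t$, which proves the exponent in (ii).

If $\beta d(a,b)>1$, the terms (10) are summable. If $0<\beta d(a,b)\le1$, their sum diverges by (7) and (2). Hence $D=\{b:d(a,b)\le k\}$. Property (H) now follows from the definition of $v$ and Step 2, which completes the induction.

The recurrent states include $S_0$. Any other state is recurrent exactly when it is a successor of a pair played infinitely often. They therefore form $S_k(\pi)$, and (H) shows that $\pi$, extended arbitrarily to other states, is $k$-optimal.

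*Step 5: Preparing a prescribed limit.* For the converse, let the reward be common, so that all agents share a record $M(s)$. Fix a $k$-optimal policy $\pi$ and put $S'=S_k(\pi)$.

Call a path or episode *near* if all its joint actions are within distance $k$ of $\pi$. A near episode stays in $S'$, and a near path from $s\in S'$ has ceiling at most $V^\pi(s)$. Fix a path $\omega_s$ that follows $\pi$ and attains this ceiling. Say that $s$ has *margin* $K$ if

$$p_i(y\mid s)\le e^{-\beta K}p_i(\pi_i(s)\mid s)\qquad\text{for all }i\text{ and all }y\ne\pi_i(s).$$

We claim that there is $\varepsilon>0$ with the following property. For every $K$, with positive probability, a time is reached at which every $s\in S'$ has margin $K$ and $M(s)\le V^\pi(s)-\varepsilon$.

List $S'$ as $s_1,\dots,s_J$, placing each state before all states from which it can be reached. Put $\varepsilon_0=1$. By (A1), we can choose $\varepsilon_l\in(0,\varepsilon_{l-1})$ so small that the following both have positive probability.

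- On any given transition, the reward is at least $\varepsilon_l$ below its essential supremum.
- Along $\omega_{s_l}$, all rewards have this property and the return exceeds $V^\pi(s_l)-\varepsilon_{l-1}$.

In stage $l$, prescribe a finite run of episodes that reach $s_l$ by a near route and then follow $\omega_{s_l}$. Require all rewards to be at least $\varepsilon_l$ below their suprema. Require the returns from $s_l$ to exceed $V^\pi(s_l)-\varepsilon_{l-1}$ and to increase. Such a run has positive probability, since strategies are fully mixed and returns are atomless.

After stage $l$, every record satisfies $M(s)\le V^\pi(s)-\varepsilon_l$. By this bound for the previous stage, every episode of stage $l$ reinforces $\pi(s_l)$. A long enough run therefore creates margin $K$ at $s_l$. Later stages visit $s_l$ only while following $\pi$, so they preserve this margin. The claim holds with $\varepsilon=\varepsilon_J$, which does not depend on $K$. We may shrink $\varepsilon$ below every gap between distinct ceilings of paths from the same state.

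*Step 6: Keeping the prescribed limit.* Start from such a configuration. Call an episode a *failure* if it is not near, or if a record at some $s$ is set by a joint action other than $\pi(s)$. Let $N_s$ count the new records at $s$. Constants in this step are deterministic and do not depend on $K$.

Up to the first failure, $s$ has margin $K+N_s$ and $M(s)<V^\pi(s)$. In particular, a visit to $s$ follows $\omega_s$ with probability at least some $c>0$.

First consider records set by a wrong action. For a near path $\omega$ from $s$ and every $x<V^\pi(s)$, the return $R$ satisfies

$$\mathbb P_\omega(R>x)\le C\,\mathbb P_{\omega_s}(R>x).$$

For equal ceilings this is (A2). For a smaller ceiling $u$, the left side vanishes when $x\ge u$, and otherwise $\mathbb P_{\omega_s}(R>x)\ge\mathbb P_{\omega_s}(R>u)>0$.

At each visit, the probability of a wrong record on a near path is therefore at most $C'e^{-\beta(K+N_s)}$ times the probability of a record. Each record increases $N_s$. Summing over the visits up to the first failure bounds the total probability by $C'e^{-\beta K}/(1-e^{-\beta})$.

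Next consider joint actions at distance more than $k$. Choose $\alpha<1$ with $\alpha\beta(k+1)>1$, and put $v=V^\pi(s)$. Consider the i.i.d. returns of the new $v$-visits. Before the first failure, each record of this sequence above $v-\varepsilon$ is a record of the agents. By Lemma 1, there are $(1+o(1))\log m$ of these among the first $m$ terms. Each visit is a $v$-visit with conditional probability at least $c$.

By Azuma's inequality, for every $\eta>0$ there is thus a constant $C''$ with the following property. With probability at least $1-\eta$,

$$N_s\ge\alpha\log t-C''$$

at the $t$-th new visit to $s$, for all $t$ up to the first failure. When this inequality holds, the conditional probability of a distant joint action is at most

$$|A(s)|\exp\big(-\beta(k+1)(K+\alpha\log t-C'')\big).$$

The sum over $t$ is $O(e^{-\beta K})$.

Altogether, a failure occurs with probability at most $|S'|(\eta+O(e^{-\beta K}))$. This is less than one if we take $\eta$ small and then $K$ large. Without a failure, all episodes stay in $S'$ and only $\pi$ is reinforced. The limit policy from Steps 1–4 then agrees with $\pi$ at all recurrent states, and these form $S_k(\pi)$. ■

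## V. CASE STUDIES

### A. CASE 1: GLOBAL OPTIMALITY

**Corollary 1:** Algorithm 1 converges almost surely to a policy that maximizes the ceiling from every reachable state, in all $n$-agent games satisfying (A1) and (A2), if and only if $n\beta\le1$. If $n\beta\le1$, then in the additive case with deterministic transitions the limit also maximizes the expected return.

*Proof:* If $n\beta\le1$, then $k\ge n$ and Theorem 3 applies. Otherwise $k<n$. In the game of Theorem 2, the joint action $\mathbf 0$ is then $k$-optimal, so it is the limit with positive probability.

In the additive case, the ceiling and the expected return of a path differ by a constant that depends only on its starting state. With deterministic transitions, a policy determines its path. ■

A deterministic game of fixed horizon can therefore be solved almost surely by letting each agent add its own bounded continuous noise to the reward. The amplitude is irrelevant, and the optimal joint actions may overlap.

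For example, the repeated-game experiments of [1] have $\delta=0.04$, $T=1$ and $n\le7$, so $n\beta\le0.56$. They include a case in which the optimum was missed. With added noise and no stopping test, convergence to a suboptimal joint action has probability zero at these parameters.

The corollary does not extend to expected return in general. Let one joint action pay $0.9$, and let another pay $1$ with probability $0.01$ and $0$ otherwise. Let all others pay $0$, and add noise uniform on $[0,0.01]$. For $n\beta\le1$, the agents converge almost surely to the lottery. More generally, with a common reward, Theorem 3 shows that expected-return optimality is guaranteed exactly when every $k$-optimal policy maximizes the expected return.

### B. CASE 2: THE CRITICAL LEARNING RATE

At $\beta=1/n$, Theorem 3 gives deviation probabilities $t^{-1/n+o(1)}$. We now show that this exponent is optimal.

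Let $\mathcal G$ be the class of repeated games with $n$ agents, two actions per agent and a common reward that satisfy (A1) and (A2), and in which one joint action is strictly best in both ceiling and mean.

**Theorem 4:** Consider any learning method, with arbitrary memory and schedules, whose agents randomize independently given the whole history. Suppose that its strategies converge almost surely to the best joint action in every game of $\mathcal G$. Let $\epsilon_{i,t}$ be the probability that agent $i$ deviates from that joint action at time $t$. Then, in every game of $\mathcal G$, almost surely,

$$\sum_t\prod_i\epsilon_{i,t}=\infty.$$

In particular, for any $\alpha>1/n$, the event $\max_i\epsilon_{i,t}=O(t^{-\alpha})$ has probability zero.

*Proof:* Let $a$ be the best joint action, and let $b$ differ from it in every component. Form a second game as follows. At each play of $b$, an independent fair coin decides whether the reward is replaced by a uniform draw from a fixed high interval. For a high enough interval, the new game lies in $\mathcal G$ and $b$ is best.

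Run the method in both games with the same remaining randomness. Suppose that $b$ is played finitely often in the first game with positive probability. Then, with positive probability, no reward is ever replaced and the two runs coincide. On this event the second run converges to $a$, a contradiction. So $b$ is played infinitely often, and the conditional Borel–Cantelli lemma gives the result. ■

### C. CASE 3: REWARDS THAT VIOLATE (A1)

Neither atomlessness nor boundedness can simply be removed from (A1).

**Proposition 1:** Let the common rewards of a repeated game be deterministic, or Gaussian with one positive variance and arbitrary means. For every $\beta>0$, each joint action is the limit of Algorithm 1 with positive probability.

*Proof:* Fix $a$. After $j$ reinforcements of $a$ and no others, (3) gives $p(b)/p(a)=O(e^{-\beta j})$ for all $b\ne a$.

With deterministic rewards, each repetition of $a$ ties the record and is reinforced. The probability of repeating $a$ forever is therefore a positive infinite product.

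With Gaussian rewards, put $\Lambda_b(x)=-\log\mathbb P(r>x\mid b)$. Suppose $a$ has set the first $j$ records, the last being $M_j$. The odds against $a$ setting the next one are

$$O_j=\sum_{b\ne a}\frac{p(b)}{p(a)}\,e^{\Lambda_a(M_j)-\Lambda_b(M_j)}.$$

As in (6), the probability that $a$ sets all records is its initial probability times $\mathbb E\prod_j(1+O_j)^{-1}$, where the $\Lambda_a(M_j)$ are the points of a unit Poisson process. Equal variances give $\Lambda_b(x)/\Lambda_a(x)\to1$ as $x\to\infty$. Hence $O_j\le e^{-\beta j+o(j)}$ almost surely, and the product is positive. ■

## VI. CONCLUSION

In finite-horizon games satisfying (A1) and (A2) with a common reward, the learning rate of CMARL-CD selects a coalition size. The possible limits are exactly the $\lfloor T/(2\delta)\rfloor$-optimal policies in best-case return. Global optimality in this sense is guaranteed exactly when $2n\delta/T\le1$, that is, when a record changes the joint log-odds at a state by at most one nat. The same constant determines whether every record-gated sampler of a given step is sure to reach its target.

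These results do not give expected-return optimality under general random transitions, and they do not give learning times polynomial in $n$. We have not analyzed the clipped variant of [1], games with cycles, or stochastic games that violate (A2).

## REFERENCES

[1] H. Cui and Z. Zhang, "A cooperative multi-agent reinforcement learning method based on coordination degree," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3110255.

[2] M. Lauer and M. Riedmiller, "An algorithm for distributed reinforcement learning in cooperative multi-agent systems," in *Proc. ICML*, 2000.

[3] L. Matignon, G. J. Laurent, and N. Le Fort-Piat, "Independent reinforcement learners in cooperative Markov games: A survey regarding coordination problems," *Knowl. Eng. Rev.*, vol. 27, no. 1, 2012.

[4] Z. Zhang, D. Zhao, J. Gao, D. Wang, and Y. Dai, "FMRQ—A multiagent reinforcement learning algorithm for fully cooperative tasks," *IEEE Trans. Cybern.*, vol. 47, no. 6, 2017.

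[5] Z. Zhang, D. Wang, and J. Gao, "Learning automata-based multiagent reinforcement learning for optimization of cooperative tasks," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2020.3025711.

[6] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma, "Payoff-based dynamics for multiplayer weakly acyclic games," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

[7] B. Yongacoglu, G. Arslan, and S. Yüksel, "Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information," arXiv:1903.05812.

[8] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, no. 2, 1988.

[9] W. J. Gutjahr, "ACO algorithms with guaranteed convergence to the optimal solution," *Inf. Process. Lett.*, vol. 82, no. 3, 2002.

[10] A. Costa, O. D. Jones, and D. Kroese, "Convergence properties of the cross-entropy method for discrete optimization," *Oper. Res. Lett.*, vol. 35, no. 5, 2007.

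[11] F. Neumann and C. Witt, "Runtime analysis of a simple ant colony optimization algorithm," *Algorithmica*, vol. 54, no. 2, 2009.

[12] D. Lamberton, G. Pagès, and P. Tarrès, "When can the two-armed bandit algorithm be trusted?" *Ann. Appl. Probab.*, vol. 14, no. 3, 2004.

[13] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans, "Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates," in *Proc. NeurIPS*, 2024.

[14] J. P. Pearce and M. Tambe, "Quality guarantees on k-optimal solutions for distributed constraint optimization problems," in *Proc. IJCAI*, 2007.

[15] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Collaborative decision-making and the k-strong price of anarchy in common interest games," arXiv:2311.01379.

[16] A. Rényi, "Théorie des éléments saillants d'une suite d'observations," *Ann. Fac. Sci. Univ. Clermont-Ferrand*, vol. 8, 1962.

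[17] Z. B. Zabinsky and R. L. Smith, "Pure adaptive search in global optimization," *Math. Program.*, vol. 53, 1992.

[18] D. G. Kendall, "Some problems in the theory of queues," *J. Roy. Statist. Soc. B*, vol. 13, 1951.

[19] B. Davis, "Reinforced random walk," *Probab. Theory Related Fields*, vol. 84, 1990.

[20] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," arXiv:2604.16087.

[21] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge, U.K.: Cambridge Univ. Press, 2019.
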